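# Reconstructing a deep neural differential equation from one trajectory

Claude

*Autonomous unpublished manuscript*

## Introduction.

A neural differential equation is a dynamical system whose vector field is computed by a neural net. Such equations describe populations of nerve cells [H] and are routinely fitted to time series [CRBD]. In both settings most variables are hidden, and there may be only one run of the system to look at. We ask what such a record reveals about the net.

For us, a system is made of

(1) A state $x(t)\in\mathbb R^n$, solving $\dot x=Ax+\Phi(x)$ with $A$ an invertible matrix,

(2) A feed-forward net $\Phi$ of any depth and architecture, with nonlinearity $\sigma(u)=\tanh(u/2)$ and an affine last layer, and

(3) An output $y(t)$, which is an affine function of the state and of the values of the neurons.

The term $Ax$ is called the *leak*; a typical choice is $A=-\varepsilon I$. We observe $y(t)$ exactly, on a time interval as short as we please. We cannot control the system, and we do not know $n$, the architecture or the initial state.

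Permuting the neurons, changing their signs and making an affine change of state have no effect on $y$. Systems related in this way are called *isomorphic*. There are also three plain reasons why part of a system may be impossible to recover.

(4) The trajectory lies in a proper affine subspace, for instance at an equilibrium.

(5) Some neuron has no incoming weights, or two neurons have the same incoming weights and threshold up to sign.

(6) Some neuron or some direction in the state space has no path to the output.

A system free of these defects is called *reduced*. Our main theorem says that nothing else can go wrong. *Two reduced systems whose outputs agree on an interval are isomorphic.* Thus one scalar signal determines the number of states, the depth, the architecture and all the weights of a reduced system. Neither the weights nor the initial state need be generic, and the trajectory may be convergent, periodic or chaotic.

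Condition (4) refers to the trajectory, but usually it takes care of itself. Consider a fully connected net with at least two hidden layers, the first and last having at least $n$ neurons. Outside an explicit null set of weights, *every* non-constant trajectory and *every* non-zero linear readout of the state give a reduced system.

Behind the main theorem is a transcendence theorem, which holds along every trajectory of every system (1), (2). *The values of the neurons are algebraically independent functions of time, unless their arguments are linearly dependent over $\mathbb Q$ modulo constants.* One consequence is that a tanh net which vanishes on an arc of a trajectory vanishes on the whole affine hull of that arc.

The invertibility of $A$ cannot be omitted. Consider

(7) $\dot x=2\sigma(x)-6,\quad y=\sigma(x)$, and $\quad\dot{\tilde x}=8\sigma(\tilde x),\quad \tilde y=2\sigma(\tilde x)+1$.

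Both $y$ and $\tilde y$ solve $\dot y=(1-y^2)(y-3)$, so they agree if both start at $0$. Neither equation has the defects (4), (5), (6), yet the two are not isomorphic. We do not know whether there are such examples without leak among layered nets with two or more hidden layers. We also make no claim about stability under noise.

Here is an informal outline of the proof. Placing two systems side by side turns the equality of their outputs into a linear relation among the states and neurons of one system. So we must find all such relations. For a feed-forward net, Fefferman [F] continues the output to the complex plane, where each layer leaves its mark as a set of poles accumulating at the poles of the layer before. With feedback, the trajectory itself branches at these poles, and we cannot follow it far.

We therefore continue *other* solutions. Let $z$ be the vector of exponentials of the arguments of the neurons. Every complex solution that starts in the Zariski closure of the curve $(x(t),z(t))$ obeys all the algebraic relations of that curve. Ax's theorem [Ax] forces this closure to contain points with $z$ fixed and $x$ arbitrarily large. Starting from such a point, the leak overwhelms the feedback. In a very short time the neurons move a long way, as if the net were feed-forward and driven by a polynomial. That motion is too transcendental to satisfy any unexpected algebraic relation.

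The outline passes over two difficulties. First, the feedback is negligible only away from the poles. The neurons move at widely different speeds, so we must cross Fefferman's hierarchy of poles on many scales at once. The Ray Lemma of Section II finds a path with bounds independent of the speeds. Second, some combinations of neurons may not move at all, or may move only because faster neurons feed into them. Section III handles this by means of a maximal torus of symmetries compatible with the wiring of the net.

For feed-forward nets, uniqueness is due to Sussmann [Su] for one hidden layer and to Fefferman [F] for any depth under generic conditions. Vlačić and Bölcskei [VB] removed the generic conditions, and Grohs and Trödler [GT] recently added stable recovery from finitely many generic samples. The uniqueness theorems for tanh in [F] and [VB] are contained in the case of our theorem with no feedback; see the end of Section I.B.

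For recurrent nets with one layer, Albertini and Sontag [AS] proved uniqueness from the response to all control inputs, under conditions on the input weights. Their nets have no leak, so their theorem is not contained in ours. The papers [DP], [GDHP] embed recurrent nets in polynomial systems to obtain criteria for minimality, and we use the same kind of embedding. If the vector field is an arbitrary unknown function, it cannot be identified unless the whole state is observed [LBB].

The form of our theorem is modelled on Kalman's theorem for linear systems [K]. The use of stabilizing tori is familiar from theorems of Ax–Lindemann type (see *e.g.* [PZ]), and the rescaling in Section II is in the manner of Zalcman [Z].

## I. Statement of the Main Results.

### A. Definitions.

Throughout, $\sigma(u)=\tanh(u/2)=(e^u-1)/(e^u+1)$. Both $\sigma$ and $\exp$ act on vectors coordinatewise, and products of vectors in $(\mathbb C^*)^N$ are taken coordinatewise. A *system* $\Sigma$ with $n$ states and $N$ neurons is a set of equations with real coefficients,

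$$u=Cx+\Gamma s+\theta,\qquad s=\sigma(u), \tag{1}$$

$$\dot x=Ax+Bs+b, \tag{2}$$

$$y=C_*x+\Gamma_*s+\theta_*, \tag{3}$$

together with an initial state $x(0)\in\mathbb R^n$. We always require that **$A$ is invertible** and that **$\Gamma$ is strictly lower triangular**. Thus (1) computes $u_1,s_1,u_2,s_2,\dots,u_N,s_N$ in turn from $x$, and it describes an arbitrary feed-forward net, with skip connections allowed. The output $y$ may be a scalar or a vector.

We call $u_j$ the *potential* and $s_j$ the *rate* of neuron $j$. We write $C_j,\Gamma_j$ for the rows of $C,\Gamma$. The *support* of a row vector is the set of indices of its non-zero entries.

Since $\sigma$ is bounded and analytic, $x(t),u(t),s(t),y(t)$ exist and are real-analytic on $\mathbb R$. So an analytic identity among them which holds on an interval holds for all $t$. Neuron $j$ is *constant* if $u_j(t)$ is constant. Neurons $j\ne k$ are *twins* if $u_j(t)\equiv u_k(t)$ or $u_j(t)\equiv-u_k(t)$.

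(4) **Definition.** *Systems $\Sigma,\widetilde\Sigma$ are isomorphic if there are an invertible matrix $M$, a vector $\xi$ and a signed permutation matrix $\Pi$, such that the substitution*
$$\tilde x=Mx+\xi,\qquad \tilde u=\Pi u,\qquad \tilde s=\Pi s$$
*carries the initial state and the equations of $\Sigma$, coefficient by coefficient, into those of $\widetilde\Sigma$.*

In particular $\widetilde A=MAM^{-1}$, $\widetilde B=MB\Pi^{-1}$, $\widetilde C=\Pi CM^{-1}$ and $\widetilde\Gamma=\Pi\Gamma\Pi^{-1}$. So isomorphic systems have the same wiring among their neurons, and hence the same depth.

Let $W$ be a linear space of row vectors of length $n$, and let $I$ be a set of neurons. We call $(W,I)$ a *closed pair* if

- the rows of $C_*$ belong to $W$, and the rows of $\Gamma_*$ are supported in $I$;
- $h\in W$ implies that $hA\in W$ and that $hB$ is supported in $I$;
- $j\in I$ implies that $C_j\in W$ and that $\Gamma_j$ is supported in $I$.

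This says that the output can be computed from the states $hx$, $h\in W$, and the neurons in $I$ alone.

(5) **Definition.** *A system is reduced if the following conditions hold.*

(6) *The trajectory $x(t)$ lies in no proper affine subspace of $\mathbb R^n$.*

(7) *$(C_j,\Gamma_j)\neq0$ for each $j$, and $(C_j,\Gamma_j,\theta_j)\ne\pm(C_k,\Gamma_k,\theta_k)$ for $j\ne k$.*

(8) *The only closed pair consists of all row vectors and all neurons.*

### B. The Main Theorems.

(1) **Uniqueness Theorem.** *Two reduced systems whose outputs agree on a time interval are isomorphic. Every system has the same output as a reduced system, obtained from it by deleting and merging neurons and discarding states. No system with that output has fewer states or fewer neurons than the reduced one.*

(2) **Independence Theorem.** *The following hold along the trajectory of any system.*

(a) *If no non-trivial integer combination of $u_{j_1}(t),\dots,u_{j_r}(t)$ is constant, then $s_{j_1}(t),\dots,s_{j_r}(t)$ are algebraically independent over $\mathbb C$.*

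(b) *If $h$ is a complex row vector and $hx(t)$ is algebraic over $\mathbb C(s_1(t),\dots,s_N(t))$, then $hx(t)$ is constant.*

For layered nets we can give conditions on the weights alone. Let $L\geq2$, and consider

$$s^0=x,\qquad s^\ell=\sigma(\omega^\ell s^{\ell-1}+\theta^\ell)\in\mathbb R^{D_\ell}\quad(1\le\ell\le L),\qquad \dot x=Ax+\omega^{L+1}s^L+b,\qquad y=h_*x. \tag{3}$$

We make two assumptions.

(4) The matrices $\omega^1$ and $\omega^{L+1}$ have rank $n$. No row of $\omega^1$ and no column of $\omega^{L+1}$ is zero. No two rows of $(\omega^1,\theta^1)$ agree up to sign.

(5) For $2\le\ell\le L$ and each non-zero $e\in\{-1,0,1\}^{D_{\ell-1}}$, the entries of $\omega^\ell e$ are non-zero and have distinct absolute values.

If $D_1,D_L\ge n$, these assumptions hold on an open set of full measure.

(6) **Theorem.** *Assume (4), (5), with $L\ge2$ and $A$ invertible. Then (3) is reduced for every non-zero row vector $h_*$ and every initial state that is not an equilibrium. Hence two such systems with the same output on an interval have the same $n,L,D_1,\dots,D_L$, and are isomorphic.*

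We record two further consequences.

(7) **Corollary.** *Let $\Psi$ be a function on $\mathbb R^n$ computed by any feed-forward net with nonlinearity $\sigma$ and an affine last layer. If $\Psi$ vanishes on an arc of the trajectory of a system, then $\Psi$ vanishes on the affine hull of the trajectory.*

(8) **Corollary.** *Let $s_j$ and $\tilde s_k$ be non-constant rates in two systems, and suppose that $s_j(t),\tilde s_k(t)$ satisfy a non-trivial polynomial equation on an interval. Then $\tilde u_k=qu_j+c$ for some non-zero rational $q$ and real $c$. With $qu_j+c$ and $\tilde u_k$ as outputs, the two systems have isomorphic reductions.*

Thus the part of the system that drives a neuron can be recovered even when the rate of that neuron is measured through an unknown non-constant algebraic distortion.

To recover the feed-forward theorem, take $B=0$, $b=0$, $x(t)=(e^t,e^{2t},\dots,e^{nt})$ and $y=(x,\Phi(x))$. Then (A.6) holds, and (A.8) says that every neuron has a path to the output of $\Phi$. Theorem (1) shows that $\Phi$ determines its net up to permutations and signs, among nets satisfying this condition and (A.7).

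### C. Two Known Results.

The only deep result we use is the following.

(1) **Theorem** (Ax [Ax]). *Let $r\ge1$, and let $\eta_1,\dots,\eta_r$ be analytic functions on a disc or an interval. If no non-trivial integer combination of the $\eta_i$ is constant, then $\mathbb C(\eta_1,\dots,\eta_r,e^{\eta_1},\dots,e^{\eta_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

We also need Sussmann's lemma [Su], in a form adapted to tori. Put $G=(\mathbb C^*)^N$. For $z\in G$ and a row vector $m\in\mathbb Z^N$, write $z^m=\prod z_j^{m_j}$ and $s_j(z)=(z_j-1)/(z_j+1)$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb Z^N$.

By a *lattice* we mean a subgroup $\Lambda\subset\mathbb Z^N$ with $\mathbb Z^N/\Lambda$ torsion-free. It defines the connected torus
$$T_\Lambda=\{g\in G:\ g^m=1\text{ for all }m\in\Lambda\}.$$

(2) **Lemma.** *Let $u^0\in\mathbb R^N$ satisfy $u^0_k\ne\pm u^0_l$ for $k\ne l$. If $\sum c_ks_k(z)$ is constant on the orbit $T_\Lambda e^{u^0}$, wherever it is defined, then $c_k=0$ for all $k$ with $e_k\notin\Lambda$.*

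PROOF. Pick a real vector $\alpha$ orthogonal to $\Lambda$, with $\alpha_k\ne0$ whenever $e_k\notin\Lambda$. Then $\sum c_k\sigma(\alpha_kt+u_k^0)$ is constant. Suppose some term has $c_k\alpha_k\ne0$, and among such terms choose one with $|\alpha_k|$ maximal. It has a pole at $t=(\pi i-u_k^0)/\alpha_k$.

Another such term $l$ has a pole there only if $\alpha_l/\alpha_k$ is an odd integer and $u^0_l/\alpha_l=u^0_k/\alpha_k$. By maximality, this forces $u^0_l=\pm u^0_k$, which is excluded. So the pole is not cancelled, a contradiction.

## II. Rays that Avoid the Poles.

### A. The Net as a Function of its Drive.

Fix a real, strictly lower triangular matrix $\Gamma$. We study the solution $s$ of $s=\sigma(v+\Gamma s)$ as a function of the complex vector $v$. It is best to use $w=e^v$ as the variable, and to let each $w_j$ range over the Riemann sphere $\widehat{\mathbb C}$.

For $w\in\widehat{\mathbb C}^N$, define recursively

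$$z_j=w_j\exp\Big(\sum_{k<j}\Gamma_{jk}S_k\Big),\qquad S_j=\frac{z_j-1}{z_j+1}. \tag{1}$$

The recursion can proceed as long as $z_j\ne-1$. Let $\Omega$ be the set of $w$ for which it can be completed. Then $\Omega$ is open, it contains $[0,\infty]^N$, and $S=(S_1,\dots,S_N)$ is holomorphic on it. The values $w_j=0,\infty$ give $S_j=-1,1$, and describe a saturated neuron.

For $J\subset\{1,\dots,N\}$, let $\Omega_J$ be the set of $w\in\widehat{\mathbb C}^J$ that belong to $\Omega$ however the missing coordinates are filled in with $0$ or $\infty$. This set is open and contains $[0,\infty]^J$. Moreover,

$$\Omega_{J'}\times\{0,\infty\}^{J\setminus J'}\subset\Omega_J\qquad\text{for }J'\subset J. \tag{2}$$

The next lemma repeats an argument from [F, Section III.B].

(3) **Lemma.** *If a holomorphic map $f:\mathbb C\to\widehat{\mathbb C}^J$ takes some value in $\Omega_J$, then $\{\tau: f(\tau)\notin\Omega_J\}$ is closed and countable.*

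PROOF. Fill in the missing coordinates in one of the finitely many ways. Suppose the first $j-1$ steps of (1) can be carried out on an open set with countable complement. That set is connected. On it $z_j$ is meromorphic, and is not identically $-1$, by hypothesis. So $z_j=-1$ only on a countable set. The lemma follows by induction on $j$.

### B. The Ray Lemma.

(1) **Ray Lemma.** *Fix $\Gamma$, an integer $d\geq1$ and $v^0\in\mathbb R^N$. There is a compact set $K\subset\Omega$ with the following property. For every polynomial map $v:\mathbb C\to\mathbb C^N$ of degree at most $d$ with $v(0)=v^0$, there is an angle $\varphi$ such that*
$$\exp v(\rho e^{i\varphi})\in K\qquad\text{for all }\rho\ge0.$$

The point is that $K$ does not depend on the coefficients of $v$.

PROOF. Write $v_J=(v_j)_{j\in J}$. By induction on the size of $J$, we prove the following assertion.

(2) For each $\alpha>0$ there is a compact set $K_J\subset\Omega_J$ such that, for every $v$ as above, $\exp v_J$ maps the ray of direction $\varphi$ into $K_J$ for all $\varphi$ outside a set of outer measure at most $\alpha$.

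The lemma is the case $J=\{1,\dots,N\}$, $\alpha=1$. For $J=\varnothing$ there is nothing to prove.

Fix $J\neq\varnothing$ and $\alpha$. All constants and compact sets below will be independent of $v$. By induction, we have compact sets $K_{J'}\subset\Omega_{J'}$ such that, after discarding directions of total measure at most $\alpha/3$, every point $t$ of a remaining ray satisfies

$$\exp v_{J'}(t)\in K_{J'}\qquad\text{for all }J'\subsetneq J. \tag{3}$$

*STEP 1: Points where a neuron is nearly saturated.* By (A.2), we can fix $R\ge1+\max|v^0_j|$ so large that, for each $j\in J$, the compact set
$$K_{J\setminus\{j\}}\times\{w_j:\ |w_j|\le e^{-R}\text{ or }|w_j|\ge e^R\}$$
lies in $\Omega_J$. We put these sets into $K_J$. It remains to treat points $t$ that satisfy (3) and

$$|\operatorname{Re}v_j(t)|\le R\qquad\text{for all }j\in J. \tag{4}$$

*STEP 2: Radii where one term dominates.* Write $v_j(t)=v^0_j+\sum_{k=1}^da_{jk}t^k$, and let $H>1$ be a large constant. Call a radius $\rho$ *critical* if, for some $j\in J$, none of the numbers

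$$R,\quad |a_{j1}|\rho,\quad\dots,\quad|a_{jd}|\rho^d \tag{5}$$

exceeds $H$ times each of the others.

Suppose that $t=\rho e^{i\varphi}$ satisfies (4) and that $\rho$ is not critical. If for some $j$ the dominant number in (5) is $|a_{jk}|\rho^k$, then (4) gives
$$|\cos(\arg a_{jk}+k\varphi)|\le(d+1)/H .$$
We discard all such directions, for all $j,k$ with $a_{jk}\neq0$. For $H$ large their total measure is at most $\alpha/3$.

If instead $R$ is dominant for every $j\in J$, then $|v_j(t)-v_j^0|\le dR/H$ for all $j\in J$. For $H$ large, $\exp v_J(t)$ then lies in a fixed compact neighborhood of $\exp v^0_J$ in $\Omega_J$, which we put into $K_J$. We now fix $H$.

It remains to treat points $t$ with $|t|$ critical. At a critical radius, the two largest numbers in (5) have ratio at most $H$ for some $j$. Hence the critical radii lie in at most $N(d+1)^2$ intervals, each with endpoints in ratio at most $H^2$. So the points in question lie in a bounded number of annuli $\rho\le|t|\le2\rho$.

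For such a point, let $r(t)$ be the largest $r$ such that
$$|v_j(t')-v_j(t)|\le1\qquad\text{for all }j\in J\text{ and }|t'-t|\le r .$$
We claim that

$$r(t)\le4H|t|. \tag{6}$$

Indeed, $|a_{jk}||t|^k\ge1/H$ for some $j,k$. By Cauchy's estimate, $|v_j(t')-v_j(0)|\ge1/H$ somewhere in $|t'|\le|t|$. If $r(t)\ge2|t|$, Schwarz's lemma bounds the same quantity by $4|t|/r(t)$. This proves (6).

*STEP 3: A local estimate.* We show the following.

(7) For each $\beta>0$ there is a compact set $K^\beta\subset\Omega_J$ such that, whenever $t$ satisfies (3), (4) and $|t|$ is critical, the set
$$\{t':\ |t'-t|\le5r(t),\ \exp v_J(t')\notin K^\beta\}$$
can be covered by discs whose radii have sum at most $\beta r(t)$.

Suppose not. Exhaust $\Omega_J$ by compact sets, and let $v^\nu,t_\nu$ be a counterexample for the $\nu^{\rm th}$ set. The polynomial maps
$$q^\nu(\tau)=v^\nu_J(t_\nu+r(t_\nu)\tau)-v^\nu_J(t_\nu)$$
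vanish at $0$ and have sup norm $1$ on the unit disc. Passing to a subsequence, we may assume that $q^\nu\to q\ne0$. By (4), we may also assume that $\exp v_J^\nu(t_\nu)\to w\in(\mathbb C^*)^J$.

Put $f(\tau)=w\exp q(\tau)$, and let $J'\subsetneq J$ be the set of $j$ with $q_j\equiv0$. By (3), $w_{J'}\in K_{J'}$. Choose a ray along which $\operatorname{Re}q_j\to\pm\infty$ for each $j\in J\setminus J'$. Along it, $f$ tends to a point of $K_{J'}\times\{0,\infty\}^{J\setminus J'}\subset\Omega_J$. So $f$ takes a value in $\Omega_J$, and Lemma A.3 applies.

We can therefore cover $\{|\tau|\le5: f(\tau)\notin\Omega_J\}$ by open discs whose radii have sum at most $\beta$. The rest of the disc $|\tau|\le5$ is mapped by $f$ into a compact subset of $\Omega_J$. By uniform convergence, for large $\nu$ it is mapped by $\exp v^\nu_J(t_\nu+r(t_\nu)\tau)$ into a fixed compact subset of $\Omega_J$. This contradicts the choice of $v^\nu,t_\nu$, and proves (7).

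*STEP 4: Adding up.* Fix one of the annuli $\rho\le|t|\le2\rho$. Let $X$ be the set of its points that satisfy (3), (4) and have critical modulus. By Vitali's covering lemma, there are disjoint discs $\Delta_i$, with centers $t_i\in X$ and radii $r_i=r(t_i)$, whose five-fold dilates cover $X$. By (6), all the $\Delta_i$ lie in a square $Q$ of side $20H\rho$.

On $\Delta_i$ we have $|\operatorname{Re}v_j|\le R+1$ for all $j\in J$. Since all norms on a finite-dimensional space are equivalent, the definition of $r_i$ gives
$$\sum_{j\in J}\iint_{\Delta_i}|v_j'|\ \ge\ c\,r_i ,$$
with $c>0$ depending only on $d$.

On a horizontal or vertical line, $\operatorname{Re}v_j$ is either constant or takes each value at most $d$ times. Since $|v_j'|\le|\partial_1\operatorname{Re}v_j|+|\partial_2\operatorname{Re}v_j|$, it follows that
$$\iint_{Q\cap\{|\operatorname{Re}v_j|\le R+1\}}|v_j'|\ \le\ 4d(R+1)\cdot20H\rho .$$
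Hence $\sum r_i\le c'\rho$, with $c'$ independent of $v$ and $\beta$.

By (7), the points of $X$ where $\exp v_J\notin K^\beta$ are covered by discs whose radii have sum at most $\beta c'\rho$. A disc of radius $r$ that meets the annulus is hit by a set of directions of measure at most $4\pi r/\rho$. The number of annuli is bounded. So for $\beta$ small, the rays through all these points have directions of total measure at most $\alpha/3$.

We discard those directions and put $K^\beta$ into $K_J$. This proves (2), and with it the Ray Lemma.

## III. Proof of the Independence Theorem.

### A. Complex Solutions.

Fix a system $\Sigma$. If $u_j\equiv\pm u_k$ with $k<j$, we may replace $s_j$ by $\pm s_k$ in all the equations and delete neuron $j$. We call this *merging*. It keeps $\Gamma$ triangular, and it changes neither $x(t)$ nor the remaining potentials. So it is enough to prove the Independence Theorem when **$\Sigma$ has no twins**. We assume this throughout Section III.

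Put $z(t)=\exp u(t)$, so that $\mathbb C(z(t))=\mathbb C(s(t))$. Let $Z$ be the Zariski closure of the curve $(x(t),z(t))$ in $\mathbb C^n\times(\mathbb C\setminus\{0,-1\})^N$. Since the curve is analytic, $Z$ is irreducible.

Given a time $t_0$, write
$$u^0=u(t_0),\qquad z^0=z(t_0),\qquad s^0=s(t_0),\qquad v^0=u^0-\Gamma s^0\in\mathbb R^N .$$
For $x^\sharp\in\mathbb C^n$, consider the following equation in complex time, with $S$ as in (II.A.1):

$$\frac{d\hat x}{dt}=A\hat x+BS(w)+b,\qquad w=\exp\big(v^0+C(\hat x-x^\sharp)\big),\qquad \hat x(0)=x^\sharp . \tag{1}$$

Put $\hat z=w\exp(\Gamma S(w))$. Then $\hat z(0)=z^0$.

(2) **Lemma.** *Suppose that $(x^\sharp,z^0)\in Z$, and that (1) has a solution with $w\in\Omega$ along a segment issuing from $0$. Then $(\hat x,\hat z)\in Z$ along that segment.*

PROOF. Both $(x,z)$ and $(\hat x,\hat z)$ solve the autonomous equations
$$\dot x=Ax+Bs(z)+b,\qquad \dot z_j=z_jU_j ,$$
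where $U_j$ is defined recursively by
$$U_j=C_j\big(Ax+Bs(z)+b\big)+\tfrac12\sum_{k<j}\Gamma_{jk}\big(1-s_k(z)^2\big)U_k .$$
These equations define a derivation of the ring $\mathbb C[x,z_j,z_j^{-1},(1+z_j)^{-1}]$. If an element of the ring vanishes along the real trajectory, so does its derivative. Hence every element of the ideal of $Z$, evaluated on $(\hat x,\hat z)$, vanishes to infinite order at $t=0$. Being analytic, it vanishes on the segment.

### B. Stable Lattices.

Let $\mathcal L$ be the space of complex row vectors $h$ for which $hx(t)$ is algebraic over $\mathbb C(z(t))$. Let $F$ be a $p\times n$ matrix whose rows are a basis of $\mathcal L$. Let $Y$ be the Zariski closure of the curve $(z(t),Fx(t))$ in $G\times\mathbb C^p$. The group $G$ acts on $G\times\mathbb C^p$ through the first factor.

(1) **Definition.** *A lattice $\Lambda$ is stable if $Y$ is invariant under $T_\Lambda$, and if for each $m\in\Lambda$ the row vector $m\Gamma$ is supported in $\{k: e_k\in\Lambda\}$.*

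The lattice $\mathbb Z^N$ is stable. We fix a stable lattice $\Lambda$ of least rank, and we call neuron $k$ *slow* if $e_k\in\Lambda$. By definition, $m\Gamma s$ involves only slow neurons when $m\in\Lambda$. In particular, a slow neuron receives direct connections only from slow neurons.

Let $m_1,\dots,m_q$ be a basis of $\Lambda$, and put $\pi(z,a)=(z^{m_1},\dots,z^{m_q},a)$. We may complete this basis to a basis of $\mathbb Z^N$. In the resulting coordinates, the invariance of $Y$ means that

$$Y=\pi^{-1}(\overline Y)\cong T_\Lambda\times\overline Y \tag{2}$$

for a closed subvariety $\overline Y\subset(\mathbb C^*)^q\times\mathbb C^p$. The coordinates on $T_\Lambda$ are algebraically independent over the function field of $\overline Y$. Consequently,

(3) For $h\in\mathcal L$, the function $hx(t)$ is algebraic over $\mathbb C(z(t)^m: m\in\Lambda)$.

Let $\mathcal H$ be the finite set consisting of $m_1C,\dots,m_qC$ and the rows of $F$. The heart of the proof is the following statement.

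(4) **Lemma.** *We have $hA^k\in\mathcal L$ for all $h\in\mathcal H$ and $1\le k\le n$.*

### C. Proof of Lemma B.4.

Suppose that some $h^\sharp=hA^k$, with $h\in\mathcal H$ and $1\le k\le n$, is not in $\mathcal L$. We will construct a stable lattice contradicting the choice of $\Lambda$.

*STEP 1: Choice of a starting point.* We pick $t_0$ so that, with $a^0=Fx(t_0)$ and the notation of Section A, the following hold.

(1) $u^0_k\ne\pm u^0_l$ for $k\ne l$.

(2) There are only finitely many $a$ with $(z^0,a)\in Y$.

(3) If $\Lambda'$ is a lattice and $T_{\Lambda'}(z^0,a^0)\subset Y$, then $Y$ is invariant under $T_{\Lambda'}$.

(4) $h^\sharp x$ is unbounded on $X=\{x\in\mathbb C^n:\ (x,z^0)\in Z,\ Fx=a^0\}$.

Each condition excludes only countably many $t_0$. For (1), this holds because there are no twins. For the others, note that the curve $(z(t),Fx(t))$ meets a proper Zariski closed subset of $Y$ at only countably many times.

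For (2), each coordinate of $a$ satisfies a polynomial equation over $\mathbb C[z]$ on $Y$, and we avoid the zeros of the leading coefficients.

For (3), there are countably many lattices. If $Y$ is not invariant under $T_{\Lambda'}$, then the points whose orbits lie in $Y$ form a proper closed subset.

For (4), the function $h^\sharp x(t)$ is transcendental over the function field of $Y$. So the map $(x,z)\mapsto(z,Fx,h^\sharp x)$ from $Z$ to $Y\times\mathbb C$ is dominant, and its image contains a non-empty Zariski open set. Thus, over a point outside a proper closed subset of $Y$, the function $h^\sharp x$ takes all but finitely many values.

The function $R\mapsto\min\{|x|:x\in X,\ |h^\sharp x|\ge R\}$ is semialgebraic, and so grows at most like a power of $R$ (see [BCR, Section 2.6]). Hence there are points $x^\nu\in X$ with $|h^\sharp x^\nu|\to\infty$, and with $|x^\nu|$ bounded by a fixed power of $|h^\sharp x^\nu|$.

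*STEP 2: The time scale.* Define $\kappa_\nu>0$ by
$$\kappa_\nu^{-1}=\max\big\{|hA^kx^\nu|^{1/k}:\ h\in\mathcal H,\ 1\le k\le n\big\}.$$
Then $\kappa_\nu\to0$, and there is an integer $d\geq1$ with $|x^\nu|\le\kappa_\nu^{-d}$ for large $\nu$. Put
$$\delta_\nu(\tau)=(e^{\kappa_\nu\tau A}-I)x^\nu .$$

For $h\in\mathcal H$, the coefficient of $\tau^k/k!$ in $h\delta_\nu(\tau)$ is $\kappa_\nu^khA^kx^\nu$. For $k\le n$ these coefficients have modulus at most $1$, with equality for some $h$ and $k$. By the Cayley–Hamilton theorem, $|hA^kx^\nu|\le c^k\kappa_\nu^{-n}$ for all $k\ge1$, with $c$ fixed. So the terms with $k>n$ contribute $O(\kappa_\nu)$ on $|\tau|\le1$.

After passing to a subsequence, we therefore have, uniformly on $|\tau|\le1$,

$$mC\delta_\nu(\tau)\to P_m(\tau)\quad(m\in\Lambda),\qquad F\delta_\nu(\tau)\to P_F(\tau). \tag{5}$$

The limits are polynomials vanishing at $0$, and $P_m$ is additive in $m$. Moreover,

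(6) The $P_m$, $m\in\Lambda$, and $P_F$ are not all identically zero.

*STEP 3: The feedback is negligible.* Let $v^\nu(\tau)$ be the Taylor polynomial of degree $d$ of $v^0+C\delta_\nu(\tau)$. On $|\tau|\le1$, the remainder is $O(\kappa_\nu^{d+1}|x^\nu|)=O(\kappa_\nu)$. The Ray Lemma gives a compact set $K\subset\Omega$, independent of $\nu$, and angles $\varphi_\nu$ such that
$$\exp v^\nu(\rho e^{i\varphi_\nu})\in K\qquad\text{for }0\le\rho\le1 .$$
Fix $\varepsilon>0$ so small that the compact set $K_\varepsilon=\{we^\zeta:w\in K,\ |\zeta|\le\varepsilon\}$ lies in $\Omega$.

Solve (A.1) with $x^\sharp=x^\nu$, along the segment $t=\kappa_\nu\tau$, where $\tau=\rho e^{i\varphi_\nu}$ and $0\le\rho\le1$. As long as $w$ stays in $K_\varepsilon$, the term $BS(w)+b$ is bounded independently of $\nu$. Variation of constants then gives

$$\hat x(\kappa_\nu\tau)=x^\nu+\delta_\nu(\tau)+O(\kappa_\nu). \tag{7}$$

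It follows that $w=\exp(v^\nu(\tau)+O(\kappa_\nu))$, where for large $\nu$ the error is less than $\varepsilon/2$. So $w$ cannot leave $K_\varepsilon$. The solution therefore exists on the whole segment and satisfies (7).

By Lemma A.2, the point $(\hat z,F\hat x)$ stays in $Y$. We pass to a subsequence along which $\varphi_\nu\to\varphi$.

*STEP 4: The limit curve.* For $\tau$ near $0$, define $\eta_m(\tau)$ for $m\in\Lambda$, and $\bar s_k(\tau)$ for slow $k$, by

$$\eta_m(\tau)=mu^0+P_m(\tau)+\sum_{k\text{ slow}}(m\Gamma)_k\big(\bar s_k(\tau)-s^0_k\big),\qquad \bar s_k=\sigma(\eta_{e_k}). \tag{8}$$

Since $\Gamma$ is strictly triangular, this determines the $\bar s_k$ one after another. All these functions are holomorphic in a small disc about $0$. Also $\eta_m$ is additive in $m$, and $\eta_m(0)=mu^0$.

Along the solution of Step 3 we have the exact formula
$$\hat z^m=\exp\Big(mu^0+mC(\hat x-x^\nu)+m\Gamma\big(S(w)-s^0\big)\Big).$$
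For $m\in\Lambda$, only slow neurons occur on the right. Fix a small $\rho$, evaluate at $t=\kappa_\nu\rho e^{i\varphi_\nu}$, and put $\tau=\rho e^{i\varphi}$. By (5), (7) and induction on the slow index $k$, we get $S_k(w)\to\bar s_k(\tau)$. Hence
$$\hat z^m\to e^{\eta_m(\tau)}\quad(m\in\Lambda),\qquad F\hat x\to a^0+P_F(\tau).$$

Since $\overline Y$ is closed, it contains the point $(e^{\eta_{m_1}(\tau)},\dots,e^{\eta_{m_q}(\tau)},a^0+P_F(\tau))$. This holds for $\tau$ on a segment, and hence for all $\tau$ near $0$. By (B.2), we obtain the following.

(9) If $\tau$ is near $0$, and $z\in G$ satisfies $z^m=e^{\eta_m(\tau)}$ for all $m\in\Lambda$, then $(z,a^0+P_F(\tau))\in Y$.

*STEP 5: A smaller stable lattice.* Let $\Lambda'$ be the set of $m\in\Lambda$ for which $\eta_m$ is constant. This is a lattice. Choose $\mu_1,\dots,\mu_r\in\Lambda$ that form a basis of $\Lambda/\Lambda'$, and put $E_i=e^{\eta_{\mu_i}}$.

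Each $e^{\eta_m}$ is a constant times a monomial in the $E_i$. So by (8), each $\eta_m$ belongs to $\mathbb C(\tau,E_1,\dots,E_r)$. By Ax's theorem,
$$\tau,E_1,\dots,E_r\quad\text{are algebraically independent.}$$
(This is trivial if $r=0$.)

Hence an algebraic identity among these functions remains true when they are replaced by independent variables. For $m\in\Lambda'$ we have $e^{\eta_m}=(z^0)^m$. So letting the $E_i$ vary freely amounts to letting $z$ range over $T_{\Lambda'}z^0$. Applying this to (9), and to (8) with $m\in\Lambda'$, we find

$$(gz^0,\ a^0+P_F(\tau))\in Y, \tag{10}$$

$$P_m(\tau)+m\Gamma\big(s(gz^0)-s^0\big)=0\qquad(m\in\Lambda'), \tag{11}$$

for all $\tau\in\mathbb C$ and all $g\in T_{\Lambda'}$ at which the expressions are defined.

First take $\tau=0$. By (10) and (3), $Y$ is invariant under $T_{\Lambda'}$. By (11), (1) and Lemma I.C.2, the vector $m\Gamma$ is supported in $\{k:e_k\in\Lambda'\}$ for each $m\in\Lambda'$. Thus $\Lambda'$ is stable. Since $\Lambda'\subset\Lambda$ are lattices and $\Lambda$ has least rank, $\Lambda'=\Lambda$.

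Now take $g=1$. By (11), $P_m\equiv0$ for all $m\in\Lambda$. By (10) and (2), $P_F\equiv0$. This contradicts (6), and Lemma B.4 is proved.

### D. Conclusion.

Since $A$ is invertible, the identity matrix is a linear combination of $A,A^2,\dots,A^n$. So Lemma B.4 gives $mC\in\mathcal L$ for all $m\in\Lambda$. This is the only place in Section III where we use the invertibility of $A$.

Let $m\in\Lambda$, and write
$$mu(t)=mCx(t)+m\Gamma s(t)+m\theta .$$
By (B.3), the first term is algebraic over the field $\mathbb C(z(t)^m:m\in\Lambda)$. The second term belongs to that field, because $\Lambda$ is stable.

Choose $\mu_1,\dots,\mu_r$ forming a basis of $\Lambda$ modulo those $m\in\Lambda$ for which $mu(t)$ is constant. Then the $\mu_iu(t)$ are algebraic over the field generated by their $r$ exponentials. By Ax's theorem, $r=0$. Thus

(1) $z(t)^m$ is constant for every $m\in\Lambda$.

By (1) and (B.3), $hx(t)$ is constant for each $h\in\mathcal L$. This is part (b) of the Independence Theorem.

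By (1), the curve $z(t)$ lies in a single orbit of $T_\Lambda$. Its Zariski closure in $G$ is invariant under $T_\Lambda$, since $Y$ is. Therefore

(2) The Zariski closure of the curve $z(t)$ is the orbit $T_\Lambda z(0)$, and $\Lambda=\{m\in\mathbb Z^N: mu(t)\text{ is constant}\}$.

Under the hypothesis of part (a), no non-trivial integer combination of $e_{j_1},\dots,e_{j_r}$ lies in $\Lambda$. So $(z_{j_1},\dots,z_{j_r})$ maps $T_\Lambda$ onto $(\mathbb C^*)^r$. By (2), the functions $z_{j_i}(t)$ are algebraically independent, and so are the $s_{j_i}(t)$. The Independence Theorem is proved.

## IV. Proof of the Uniqueness Theorem.

### A. Linear Relations.

(1) **Lemma.** *In any system, suppose that $hx(t)+\sum c_ks_k(t)$ is constant. Then $hx(t)$ is constant. Moreover, for each non-constant neuron $j$ we have*
$$\sum\varepsilon_kc_k=0,$$
*where the sum runs over all $k$, including $k=j$, for which $u_k\equiv\varepsilon_ku_j$ with $\varepsilon_k=\pm1$.*

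PROOF. Merging twins reduces us to the case in which there are none. By part (b) of the Independence Theorem, $hx(t)$ is constant, and hence so is $\sum c_ks_k(t)$. By (III.D.2), the function $\sum c_ks_k(z)$ is constant on the orbit $T_\Lambda z(t_0)$, for any $t_0$. Choose $t_0$ satisfying (III.C.1). Lemma I.C.2 gives $c_j=0$ whenever $e_j\notin\Lambda$, that is, whenever neuron $j$ is not constant.

(2) **Lemma.** *A reduced system has no constant neurons and no twins. The functions $1,x_1(t),\dots,x_n(t),s_1(t),\dots,s_N(t)$ are linearly independent.*

PROOF. Suppose that $j$ is the first neuron which is constant or is a twin of an earlier one. Say $u_j\equiv\pm u_k$ with $k<j$. Then
$$(C_j\mp C_k)x+(\Gamma_j\mp\Gamma_k)s+(\theta_j\mp\theta_k)\equiv0 .$$
Only neurons before $j$ occur here. None of them is constant, and no two of them are twins. So Lemma (1) gives $\Gamma_j=\pm\Gamma_k$, and shows that $(C_j\mp C_k)x$ is constant. By (I.A.6), $C_j=\pm C_k$, and then $\theta_j=\pm\theta_k$. This contradicts (I.A.7).

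If $u_j$ is constant, the same argument gives $(C_j,\Gamma_j)=0$, again contradicting (I.A.7). The linear independence now follows from Lemma (1) and (I.A.6).

### B. Reducing a System.

Let $\Sigma$ be any system. We change it in three stages, none of which affects the output.

*STAGE 1.* Merge all twins. Delete each constant neuron, absorbing its rate into $\theta$, $b$ and $\theta_*$.

*STAGE 2.* Suppose $hx(t)$ is constant. Differentiating gives $hAx+hBs+hb\equiv0$. By Lemma A.1, $hAx(t)$ is constant and $hB=0$.

Let $V$ be the span of the vectors $x(t)-x(0)$. We have just shown that $V$ is invariant under $A$ and contains the columns of $B$. It also contains $Ax(0)+b=\dot x(0)-Bs(0)$. So $x-x(0)$ is the state of a system on $V$, and $A|_V$ is invertible. This system satisfies (I.A.6).

*STAGE 3.* An intersection of closed pairs is closed, so there is a smallest closed pair $(W,I)$. Keep only the neurons in $I$, and use the functions $hx$, for $h$ in a basis of $W$, as the new states. They form a system, since $WA\subset W$ and $A$ acts invertibly on $W$.

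The result satisfies (I.A.6) and (I.A.8). It has no constant neurons and no twins, so it satisfies (I.A.7) as well. Thus it is reduced. None of the three stages increases the number of states or of neurons.

### C. Comparing Two Reduced Systems.

Let $\Sigma,\widetilde\Sigma$ be reduced, and suppose their outputs agree on an interval, hence for all $t$. Placed side by side, they form one system with state $(x,\tilde x)$, whose leak is block diagonal and invertible. By Lemma A.2, a neuron of either system has no twin in its own system, and so has at most one twin in the other.

Let $W$ be the space of real row vectors $h$ such that $hx(t)$ is an affine function of $\tilde x(t)$. Let $I$ be the set of neurons of $\Sigma$ that have a twin in $\widetilde\Sigma$. Lemma A.1, applied to the combined system, gives the following.

(1) If $hx(t)+cs(t)$ is an affine function of $(\tilde x(t),\tilde s(t))$, then $h\in W$ and $c$ is supported in $I$.

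We apply (1) three times.

- Each component of $y=\tilde y$ is such a function. So the rows of $C_*$ belong to $W$, and the rows of $\Gamma_*$ are supported in $I$.
- If $h\in W$, then the derivative $hAx+hBs+hb$ of $hx$ is such a function. So $hA\in W$, and $hB$ is supported in $I$.
- If $j\in I$, then $u_j=\pm\tilde u_k$ is such a function. So $C_j\in W$, and $\Gamma_j$ is supported in $I$.

Thus $(W,I)$ is a closed pair. By (I.A.8), $x$ is an affine function of $\tilde x$, and every neuron of $\Sigma$ has a twin in $\widetilde\Sigma$. The same holds with the two systems interchanged. By (I.A.6), the two affine maps are inverse to each other. Hence
$$\tilde x(t)=Mx(t)+\xi,\qquad\tilde u(t)=\Pi u(t),\qquad\tilde s(t)=\Pi s(t),$$
with $M$ invertible and $\Pi$ a signed permutation matrix.

Substitute these formulas into the equations of $\widetilde\Sigma$, and compare with those of $\Sigma$. We obtain linear relations among $1$, $x_i(t)$ and $s_k(t)$. By Lemma A.2, all their coefficients vanish. So $\Sigma$ and $\widetilde\Sigma$ are isomorphic.

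Finally, by Section B, any system with the same output can be reduced without gaining states or neurons, and its reduction is isomorphic to $\Sigma$. This completes the proof of the Uniqueness Theorem.

### D. Layered Nets and the Corollaries.

PROOF OF THEOREM I.B.6. Condition (I.A.7) follows from (I.B.4), and from (I.B.5) with $e$ a unit vector. The latter also shows that all entries of $\omega^2,\dots,\omega^L$ are non-zero.

Let $(W,I)$ be a closed pair. Since $h_*\omega^{L+1}\ne0$, the set $I$ contains a neuron of layer $L$, and hence all the neurons of layers $1,\dots,L-1$. So $W$ contains the rows of $\omega^1$, which span all row vectors. Since no column of $\omega^{L+1}$ is zero, $I$ contains all of layer $L$. This proves (I.A.8).

It remains to check (I.A.6). Since $x(t)$ is not constant and $\omega^1$ has rank $n$, some neuron of layer $1$ is not constant.

Suppose that layer $\ell-1$ contains a non-constant neuron $j$, where $2\le\ell\le L$. Let $e$ have the entry $\varepsilon_k=\pm1$ at each neuron $k$ of that layer with $u_k\equiv\varepsilon_ku_j$, and $0$ elsewhere. If a neuron of layer $\ell$ were constant, Lemma A.1 would make an entry of $\omega^\ell e$ vanish. If two neurons of layer $\ell$ were twins, it would make two entries agree up to sign. Both are excluded by (I.B.5). By induction, layer $L$ contains no constant neuron and no pair of twins.

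Now if $hx(t)$ is constant, then $hAx+h\omega^{L+1}s^L+hb\equiv0$. Lemma A.1 gives $h\omega^{L+1}=0$, so $h=0$. Thus the system is reduced. An isomorphism preserves the wiring, and hence the layers, so the last assertion follows from the Uniqueness Theorem.

PROOF OF COROLLARY I.B.7. Append the neurons of $\Psi$ to the system, with zero columns in $B$. Regard all rates as functions of $x$, by (I.A.1). We show by induction on $j$ that a relation
$$hx+\sum_{k\le j}c_ks_k=\text{constant}$$
which holds on the trajectory also holds on its affine hull. This is clear for $j=0$.

By Lemma A.1, such a relation is a linear combination of relations of the forms $hx=$ constant, $s_k=$ constant and $s_k=\pm s_l$, with $k,l\le j$, each valid on the trajectory. The last two are equivalent to $u_k=$ constant and $u_k=\pm u_l$. These involve only rates of index less than $j$, so they hold on the hull. This completes the induction. The equation $\Psi=0$ is a relation of this kind.

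PROOF OF COROLLARY I.B.8. Place the two systems side by side. By part (a) of the Independence Theorem, a non-trivial integer combination of $u_j$ and $\tilde u_k$ is constant. Neither function is constant, so $\tilde u_k=qu_j+c$ with $q\in\mathbb Q\setminus\{0\}$. Both sides have the form (I.A.3), and the Uniqueness Theorem applies.
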